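# Sparse Tensor Additive Regression under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse tensor additive regression (STAR) uses low rank to reduce dimension. We show that low rank also removes hidden confounding. For almost every STAR function, the components can be recovered from the marginal regression curves alone, without external instruments or a compatibility condition, whenever the marginal bias is smoother than the components. This is impossible for vector covariates and for linear tensor regression. We give an estimator that needs no initialization, runs in linear time and selects the active entries exactly. A matching lower bound determines the minimax exponent whenever the bias has at least one more derivative than the components. Above an explicit smoothness threshold, confounding does not slow the rate at all.

## 1 Introduction

Regression on tensor covariates is common in neuroimaging and online advertising, and the fit is often read as a statement about interventions. The STAR model of Hao et al. (2021) relates a response to an $m$-way covariate $\mathcal X=(X_j)_{j\in[p]^m}$ by

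$$y=\sum_{j\in[p]^m}f_j(X_j)+\epsilon,\tag{1}$$

where the array of components is sparse and of low rank. Its authors use the fit to predict how the click-through rate responds to extra impressions of an advertisement.

This use faces two obstacles. First, impressions are not randomized, so hidden variables can make $\mathbb E[\epsilon\mid\mathcal X]\ne0$. Second, the covariates may satisfy a relation $\sum_j\delta_j(X_j)=0$, known as concurvity. In an ordinary additive model, either obstacle destroys identifiability. The existing theory of STAR assumes independent noise, bounded sparsity and an initial value near the truth.

In this paper we show that the structure of STAR overcomes both obstacles. We use only the marginal curves

$$M_j(t)=\mathbb E[y\mid X_j=t]=f_j(t)+b_j(t).\tag{2}$$

The bias $b_j$ collects the effects of all other entries and all hidden variables. It is unknown, it can be larger than $f_j$, and it need not be sparse or of low rank. Being a conditional average, however, it is often smooth.

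The mechanism is visible at rank one, where $f_{22}=f_{21}f_{12}/f_{11}$. The four marginal curves move on this surface, translated by the bias. Over a short interval a smooth bias is nearly polynomial, while a typical Hölder curve explores the surface in every direction. The curvature of the surface can therefore be measured, and

$$\frac{\partial^2f_{22}}{\partial f_{21}\,\partial f_{12}}=\frac1{f_{11}}$$

reveals the component, including its additive constant.

Let the components have smoothness $\kappa>1/2$ and the bias smoothness $\beta>\kappa$. Put

$$\theta=1-\frac\kappa\beta,\qquad\gamma=\frac{\beta\theta^2}{2\beta+\theta^2}.$$

We assume a roughness condition, which holds almost surely after an arbitrarily small random perturbation of the factors, on intervals that avoid a null set. For $\beta\ge\kappa+1$, our estimator satisfies

$$\max_j\|\hat f_j-f_j\|_\infty\lesssim\underbrace{n^{-\kappa/(2\kappa+1)}}_{\text{smoothing error}}+\underbrace{n^{-\gamma}}_{\text{deconfounding error}}.$$

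No estimator improves either exponent, even if it uses the joint distribution of the covariates. When $2/\theta^2+1/\beta<2+1/\kappa$, the second term is negligible and we match an oracle that knows the bias. We obtain a polynomial rate for every $\beta>\kappa$, and identification fails for $\beta\le\kappa$. The sparsity and $\log p$ may grow as a small power of $n$.

### 1.1 Other related work

Guarantees for components of high-dimensional additive models rest on exogenous noise and on conditions that exclude concurvity (Meier et al., 2009; Gregory et al., 2021). Ferrere et al. (2026) give recent minimax results for dependent designs. Buja et al. (1989) and Zhang et al. (2025) discuss the ambiguity caused by concurvity. Fan et al. (2011) use marginal curves for screening.

Under confounding, nonparametric effects are usually identified by instruments (Newey and Powell, 2003). The closest additive result is that of Scheidegger et al. (2025), which requires confounders that act linearly and densely on many covariates. We assume no factor model, and four active entries can suffice.

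Separating a rough signal from smooth confounding is the idea behind regression discontinuity (Hahn et al., 2001) and work on spatial confounding (Paciorek, 2010; Datta and Stein, 2025). Here that idea alone determines $f_j$ only up to a smooth function. Our contribution is that low rank determines the rest, at a sharp rate.

Our roughness condition adapts the Hölder roughness of Hairer and Pillai (2013) and is related to self-similarity (Giné and Nickl, 2010). Lemma 7 is a local form of paralinearization (Bony, 1981), and Lemma 8 is in the spirit of the bounds on Wiener polynomials of Hairer and Mattingly (2011). We also borrow the idea of split-sample instruments (Angrist and Krueger, 1995).

### 1.2 Notations and structure

We estimate the components on a fixed compact interval $\mathcal I$. The Hölder norm $\|g\|_\kappa$ controls the derivatives of order below $\kappa$ and the Hölder constant of the highest one. Let $\mathcal P_k$ denote the polynomials of degree at most $k$. Put $\ell=\lfloor\kappa\rfloor$, $q=\lceil\beta\rceil$ and

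$$\mathsf d(g;I)=\inf_{\pi\in\mathcal P_\ell}\ \sup_I|g-\pi|.$$

All conditions use one bound $\Lambda$, and we assume throughout that

$$\max\{2,\log(np)\}\le\Lambda\le n^c.$$

**Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le\Lambda^Cb$.** The constants $C$ and the sufficiently small $c>0$ depend only on $m$, the rank $R$, $\kappa$, $\beta$, $|\mathcal I|$ and the fixed exponents in a statement. Thus any fixed negative power of $n$ is negligible against the powers of $\Lambda$ that occur. When $\Lambda$ is polylogarithmic, the notation hides only logarithms. The symbol $\asymp$ hides ordinary constants.

Section 2 gives the model, Section 3 the estimator and Section 4 the theory. All proofs are in the appendix.

## 2 Confounded Sparse Tensor Additive Model

We observe $n$ independent copies of $(y,\mathcal X)$ from (1), with $m\ge2$. The noise may depend on $\mathcal X$. The tensor $F(t)=(f_j(t))_j$ satisfies

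$$F(t)=\sum_{r=1}^Ru_{1r}(t)\circ\cdots\circ u_{mr}(t),\tag{3}$$

where $u_{kr}(t)\in\mathbb R^p$ is supported on an unknown set $S_k$. The active set is $S=S_1\times\cdots\times S_m$, and $|S_1|,|S_2|>R$. No centering is imposed.

**Remark.** Hao et al. (2021) give each spline coefficient tensor its own rank-$R$ decomposition. With a common B-spline basis, the coefficient tensor near $t$ tends to $F(t)$ as the mesh shrinks, so (3) is the basis-free counterpart of their assumption. The variation of the factors with $t$ is essential. In linear tensor regression $F(t)=t\mathcal B$, and in a one-term broadcasted model (Zhou et al., 2024) $F(t)=\psi(t)\mathcal B$. In both cases a multiple of $t\mathcal B$ can be moved between signal and bias.

For $j\in S$, define the *block* of $j$ as follows. Fix the indices $j_3,\dots,j_m$. Take row $j_1$ followed by the $R$ smallest other elements of $S_1$, and choose columns from $S_2$ in the same way. Write this submatrix of $F$ as

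$$\begin{pmatrix}A&v\\w^\top&z\end{pmatrix},\qquad x=(A,v,w)\in\mathbb R^d,\quad d=R^2+2R.$$

Then $f_j=A_{11}$. The block has rank at most $R$, so whenever $A$ is invertible,

$$z=g(x):=w^\top A^{-1}v,\qquad\frac{\partial^2g}{\partial w_i\,\partial v_k}=(A^{-1})_{ik}.\tag{4}$$

Subscripts $x$ and $z$ denote the corresponding parts of any block.

## 3 Estimation

We partition $\mathcal I$ into *windows*, *cells* and *subcells* of lengths $h_0>h_1>h_2$, where $h_i\asymp n^{-\alpha_i}$. All partitions are dyadic.

Split the sample into equal folds $0,\dots,d+1$. The *regressogram* of an entry in a fold is the step function that averages $y$ over bins of that entry of length $h_*\asymp n^{-1/(2\min\{\kappa,1\})}$. The *pilot* $\tilde M_j$ is the $L^2$ projection of the fold-0 regressogram onto piecewise $\mathcal P_\ell$, with pieces of length $\asymp n^{-1/(2\kappa+1)}$. On a cell $J$, let $\bar M_j$ be the projection of $\tilde M_j$ onto $\mathcal P_\ell$.

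Fix a block. Let $Y=(Y_x,Y_z)$ collect its regressograms, the $i$-th computed from fold $i$. On a cell $J$ with left endpoint $t_J$, use the time variable $\tau=(t-t_J)/h_1$ and set

$$\tilde\xi=\frac{\tilde M_x-\bar M_x}{h_1^\kappa},\qquad\hat\xi=\frac{Y_x-\bar M_x}{h_1^\kappa},\qquad\hat\omega=\frac{Y_z-\bar M_z}{h_1^\kappa}.$$

Let $\phi(\tau,\xi)$ be the vector of monomials $\tau^i\xi^\mu$ with $0\le i\le q$ and $1\le|\mu|\le N$, where $N=\max\{2,\lceil1/(2\kappa\alpha_1)\rceil\}$. Let $\Pi$ project onto piecewise $\mathcal P_q$ over the subcells, and put $\lambda=h_2/h_1$. Define a high-pass filter, an instrument and linearized features by

$$Q=\lambda^{-\kappa}(\mathrm{Id}-\Pi),\qquad Z=Q\phi(\tau,\tilde\xi),\qquad\Phi[\xi]=\phi(\tau,\tilde\xi)+\nabla_\xi\phi(\tau,\tilde\xi)(\xi-\tilde\xi).$$

Solve the linear system

$$\int_0^1Z\,\big\{Q\hat\omega-(Q\Phi[\hat\xi])^\top\hat\vartheta\big\}\,d\tau=0.\tag{5}$$

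Let $\hat W_{ik}$ be $h_1^{-\kappa}$ times the fitted coefficient of $\xi_{w_i}\xi_{v_k}$. Guided by (4), put

$$\hat b_J=\bar M_j(t_J)-(\hat W^{-1})_{11}.\tag{6}$$

Undefined quantities are set to zero.

**Algorithm 1: Deconfounding from marginal curves**

1. Compute all pilots. Let $\kappa'$ be the midpoint of $\kappa$ and $\min\{\beta,\ell+1,\kappa/\theta\}$.
2. Let $\hat S$ contain the entries for which the root mean square of $\tilde M_j-\bar M_j$ on the first cell exceeds $h_1^{\kappa'}$.
3. For each $j\in\hat S$, form its block from $\hat S$ and compute (6) on every cell.
4. On each window, let $\hat b_j$ be the least squares fit in $\mathcal P_q$ to the points $(t_J,\hat b_J)$.
5. Output $\hat f_j=\tilde M_j-\hat b_j$ for $j\in\hat S$, and $\hat f_j=0$ otherwise.

Each linear system has bounded size, and every integrand is piecewise polynomial. The algorithm uses at most a constant times $np^m$ arithmetic operations.

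## 4 Theory

We first bound the error for one block, allowing its rank to be only approximately $R$. We then apply the bound to STAR and prove optimality.

### 4.1 A general bound for one block

**Condition 1 (Smooth bias).** For every entry, $\|b_j\|_\beta\le\Lambda$, where $\beta>\kappa>1/2$.

**Condition 2 (Sampling).** Every $X_j$ has a density of at least $1/\Lambda$ on $\mathcal I$. Given $X_j=t\in\mathcal I$, the variable $y-M_j(t)$ has sub-Gaussian norm at most $\Lambda$.

**Remark.** Nothing else is assumed about the law of $(\mathcal X,\epsilon)$. Here are two examples with bounded components.

(a) Let $U$ be any hidden variable. Let $X_j=a_j(U)+W_j$ and $\epsilon=a_0(U)+W_0$, where the $a$'s are arbitrary bounded functions and the $W$'s are independent standard normals. With $G_j=\mathbb E[y-f_j(X_j)\mid U]$,

$$b_j(t)=\frac{\mathbb E[G_je^{ta_j-a_j^2/2}]}{\mathbb E[e^{ta_j-a_j^2/2}]}.$$

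So Condition 1 holds for every $\beta$, with a bound proportional to $|S|$.

(b) Take the rank-one covariates $X_{ik}=a_ia_k'$ with uniform factors, as in the simulations of Hao et al. (2021), and let $\mathcal I\subset(0,1)$. A component $f$ in the same row or column contributes $(-\log t)^{-1}\int_t^1a^{-2}\int_0^af(x)\,dx\,da$ to the bias. Hence $\beta=\kappa+2$, despite the exact concurvity $\log X_{11}+\log X_{22}=\log X_{12}+\log X_{21}$.

**Condition 3 (Roughness).** The block satisfies $\|A(t)^{-1}\|\le\Lambda$ on $\mathcal I$. For every unit vector $e\in\mathbb R^d$ and every interval $I\subset\mathcal I$ with $|I|\ge1/n$,

$$\mathsf d(e^\top F_x;I)\ge|I|^\kappa/\Lambda.$$

In words, no linear combination of the free entries is smoother than $\kappa$.

**Theorem 1.** Consider a block with marginal curves $M=F+b$ satisfying Conditions 1–3, $\|F\|_\kappa\le\Lambda$ and $\|F_z-g(F_x)\|_\infty\le\zeta$. Suppose $0<\alpha_0<\alpha_1<\alpha_2<1/(2\kappa+1)$ and, for a fixed $\delta>0$,

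$$h_2^\beta+\zeta+(nh_1)^{-1/2}\lesssim n^{-\delta}(h_1h_2)^\kappa.\tag{7}$$

Then, with probability at least $1-1/(n^2p^m)$, the top left entry $j$ satisfies

$$\|\hat b_j-b_j\|_\infty\lesssim h_0^\beta+h_1^{\beta-\kappa}+\frac{h_2^\beta+\zeta+(nh_0)^{-1/2}}{(h_1h_2)^\kappa}+\frac1{nh_1(h_1h_2)^{2\kappa}}.\tag{8}$$

### 4.2 Application to STAR

**Condition 4 (Parameter space).** Every coordinate of every factor in (3) has $\kappa$-Hölder norm at most $\Lambda$, and $\max_k|S_k|\le\Lambda$.

**Theorem 2.** Suppose Conditions 1–4 hold, with Condition 3 for the block of every active entry. Set

$$\alpha=\begin{cases}1/(2\beta+\theta^2),&\beta(\beta-\kappa)\ge\kappa,\\1/(2\beta+1),&\text{otherwise},\end{cases}\qquad(\alpha_0,\alpha_1,\alpha_2)=(\alpha\theta^2,\alpha\theta,\alpha).$$

With probability at least $1-1/n$, Algorithm 1 returns $\hat S=S$, and

$$\max_{j\in S}\|\hat b_j-b_j\|_\infty\lesssim n^{-\alpha\beta\theta^2},\qquad\max_j\|\hat f_j-f_j\|_\infty\lesssim n^{-\kappa/(2\kappa+1)}+n^{-\alpha\beta\theta^2}.$$

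In the first case, which includes every $\beta\ge\kappa+1$, we have $\alpha\beta\theta^2=\gamma$.

Any univariate smoother $\hat M_j$ can replace the pilot in the last step of the algorithm. In the first case, if $\gamma>\kappa/(2\kappa+1)$, the estimator $\hat M_j-\hat b_j$ differs from the oracle $\hat M_j-b_j$ by a polynomially smaller amount than the univariate minimax rate.

The lower bound holds at every admissible function.

**Theorem 3.** Consider any model satisfying Conditions 1–4 whose entries are independent and uniform on $\mathcal I=[0,1]$, with independent $N(0,1)$ noise. For every $t_0\in\mathcal I$ there is a second model, satisfying the conditions with $2\Lambda$, such that every estimator has

$$\max_j|\hat f_j(t_0)-f_j(t_0)|\gtrsim n^{-\kappa/(2\kappa+1)}+n^{-\gamma}$$

with probability at least $1/4$ under one of the two models.

Condition 3 is generic. Let $\varphi\in C^\infty(\mathbb R)$ be positive on $(0,1)$ and zero elsewhere.

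**Proposition 4.** Fix $S$, any $\kappa$-Hölder factors on $[0,1]$ and any $\eta>0$. To each active factor coordinate add an independent copy of

$$\eta\sum_{l\ge0}(l+1)^{-2}2^{-l\kappa}\sum_{0\le i<2^l}U_{li}\,\varphi(2^lt-i),$$

where the $U_{li}$ are independent and uniform on $[-1,1]$. Almost surely there is a closed null set such that, on every compact interval avoiding it, Conditions 3 and 4 hold with $\Lambda$ polylogarithmic in $n$.

Consequently, when $\beta(\beta-\kappa)\ge\kappa$ and $\Lambda=n^{o(1)}$ exceeds a suitable power of $\log n$, the minimax error is

$$n^{-\min\{\kappa/(2\kappa+1),\ \gamma\}+o(1)}.$$

For $\kappa=1$, the exponent is $2/17$ at $\beta=2$, and it equals the unconfounded value $1/3$ for $\beta\ge7$.

**Remark.** The smoothness gap and the tensor structure are both necessary. If $\beta\le\kappa$, a small multiple of $F$ can be moved into the bias without changing the law of the data. If $m=1$, any small smooth function can be moved. When $0<\beta(\beta-\kappa)<\kappa$, our upper and lower exponents differ by a factor below two, and we leave the exact exponent open. We treat $R,\kappa,\beta$ as known and have not optimized the powers of $\Lambda$.

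If the confounding is absent or finite-dimensional, identification needs no roughness.

**Proposition 5.** Fix $S$. Suppose the active covariates lie in $[0,1]$, with marginal densities bounded below and square-integrable bivariate densities. Let $\mathcal G$ be a finite-dimensional space of functions of $\mathcal X$. Draw continuous active factors whose values at any finitely many distinct points have a joint density, for example independent Gaussian processes with squared exponential kernel. Almost surely, $F$ is the only continuous curve $F'$, supported on $S$ and of rank at most $R$, with $\sum_j(f_j'-f_j)(X_j)\in\mathcal G$.

## Appendix

### A1 Proof of Theorem 1

Write $\varepsilon_n=n^{-\kappa/(2\kappa+1)}$. We use at most $p^m\operatorname{poly}(n)$ sub-Gaussian variables. By a union bound, each is $\lesssim$ its sub-Gaussian norm outside an event of the allowed probability.

**Lemma 6.** Fix an entry and a fold, and condition on the values of that entry in the fold. Outside an event of probability $(np)^{-C}$, for any fixed $C$, the regressogram $Y_j$ has the following property. For each interval $J$ that is a union of bins, and each fixed weight with $|a|\le1$,

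$$\frac1{|J|}\int_Ja\,(Y_j-M_j)=O(n^{-1/2})+\mathcal E,$$

where $\mathcal E$ is centered with sub-Gaussian norm $O((n|J|)^{-1/2})$. These variables are independent for disjoint intervals. Consequently, $\|\tilde M_j-M_j\|_\infty\lesssim\varepsilon_n$ with the allowed probability.

*Proof.* Since $\kappa>1/2$, the quantity $nh_*$ is a positive power of $n$. Chernoff's inequality gives $\gtrsim nh_*$ observations in every bin. Within a bin, $M_j$ varies by $O(h_*^{\min\{\kappa,1\}})=O(n^{-1/2})$. The centered bin averages are conditionally independent, with sub-Gaussian norm $O((nh_*)^{-1/2})$. Averaging proves the display. Applying it to the Legendre coefficients on each pilot piece, and adding the Taylor remainder of $M_j$, proves the last claim. ∎

Let $\delta_0=\min\{1/2,\ell+1-\kappa\}>0$.

**Lemma 7.** Let $\|\xi\|_\kappa\lesssim1$ on $[0,1]$, and let $P(\tau,\xi)$ be a polynomial of bounded degree with coefficients $O(1)$. For an interval $K\ni\tau_0$, put $G=\nabla_\xi P(\tau_0,\xi(\tau_0))$. Then

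$$\mathsf d\big(P(\tau,\xi(\tau))-G^\top\xi(\tau);K\big)\lesssim|K|^{\kappa+\delta_0}.$$

*Proof.* Let $\pi\in\mathcal P_\ell$ be the Taylor polynomial of $\xi$ at $\tau_0$, so that $\xi-\pi=O(|K|^\kappa)$ on $K$. On the segment from $\pi(\tau)$ to $\xi(\tau)$, the gradient of $P$ is $G+O(|K|^{1/2})$. Therefore

$$P(\tau,\xi)=P(\tau,\pi)+G^\top(\xi-\pi)+O(|K|^{\kappa+1/2}).$$

The polynomial $P(\tau,\pi(\tau))$ has coefficients $O(1)$, so on $K$ it is within $O(|K|^{\ell+1})$ of $\mathcal P_\ell$. ∎

Call $\xi:[0,1]\to\mathbb R^d$ *regular* if $\|\xi\|_\kappa\lesssim1$ and $\mathsf d(e^\top\xi;K)\gtrsim|K|^\kappa$ for all unit $e$ and all $|K|\ge n^{-1/2}$.

**Lemma 8.** If $\xi$ is regular and $P$ has bounded degree and a unit coefficient vector, then $|P(\tau,\xi(\tau))|\gtrsim1$ on an interval of length $\gtrsim1$.

*Proof.* By Hölder continuity it suffices to bound the supremum from below. We use induction on the degree in $\xi$. Degree zero follows from equivalence of norms on polynomials. The same argument applies if all coefficients of monomials involving $\xi$ are below $\Lambda^{-C_1}$, for $C_1$ large.

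Otherwise some derivative $\partial_{\xi_i}P$ has coefficient norm $\gtrsim1$. By induction, $|G|\gtrsim1$ at some $\tau_0$. Regularity and Lemma 7 give, for $K\ni\tau_0$,

$$\sup_K|P|\ge\mathsf d(P;K)\ge\Lambda^{-C_2}|K|^\kappa-\Lambda^{C_2}|K|^{\kappa+\delta_0}.$$

Choose $|K|=\Lambda^{-C_3}$ with $C_3$ large. ∎

Now condition on fold 0 and, in each fold $i\ge1$, on the $i$-th covariate of the block. Assume the events of Lemma 6. Fix a cell $J$ and put

$$\xi=(M_x-\bar M_x)/h_1^\kappa,\qquad\omega=(M_z-\bar M_z)/h_1^\kappa.$$

On $J$, the polynomial $\bar M$ is within $O(h_1^\kappa)$ of the Taylor polynomial of $M$. Markov's polynomial inequality then gives $\|\bar M\|_\beta\lesssim1$ in the variable $t$, and $\|\xi\|_\kappa\lesssim1$ in the variable $\tau$.

The bias satisfies $\mathsf d(e^\top b_x;I)\lesssim|I|^{\min\{\beta,\ell+1\}}$. Hence

$$\mathsf d(e^\top M_x;I)\ge|I|^\kappa/(2\Lambda)\qquad\text{for }1/n\le|I|\le h_1,\tag{9}$$

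and $\xi$ is regular. We also use the elementary bounds

$$\|Qf\|_\infty\lesssim\|f\|_\kappa,\qquad\|Qf\|_\infty\lesssim\lambda^{-\kappa}\|f\|_\infty.\tag{10}$$

**Lemma 9.** The matrix $\Gamma=\int_0^1Q\phi(\tau,\xi)\,(Q\phi(\tau,\xi))^\top d\tau$ has smallest eigenvalue $\gtrsim1$.

*Proof.* Let $P=e^\top\phi$ with $|e|=1$. Every monomial of $\phi$ involves $\xi$. By Lemma 8 applied to a partial derivative, $|\nabla_\xi P|\gtrsim1$ on a fraction $\gtrsim1$ of the subcells. On such a subcell $K$, Lemma 7 gives

$$QP=Q(G^\top\xi)+O(\lambda^{\delta_0}),\qquad|G|\gtrsim1.$$

Subtract from $\xi$ its Taylor polynomial on $K$, divide by $\lambda^\kappa$, and rescale $K$ to $[0,1]$. The resulting curve $\xi_K$ is regular by (9), since $h_2\ge n^{-1/2}$. On $K$, the function $Q(G^\top\xi)$ equals $G^\top\xi_K$ minus a polynomial of degree at most $q$ in time. This expression has coefficient norm at least $|G|$, so by Lemma 8 it has absolute value $\gtrsim1$ on a fraction $\gtrsim1$ of $K$. Thus $\int(QP)^2\gtrsim1$. ∎

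**Step 1: an approximate regression equation.** Put $\bar F=\bar M-b$ on $J$. Then $\|\bar F\|_\beta\lesssim1$ and $F_x=\bar F_x+h_1^\kappa\xi$. On the segment between $\bar F_x$ and $F_x$ we have $\|A^{-1}\|\le2\Lambda$, so derivatives of $g$ of any fixed order are $O(1)$. Since $h_1^{\kappa(N+1)}\lesssim n^{-1/2}$, Taylor's formula gives

$$M_z-\bar M_z=g_0(t)+\sum_{1\le|\mu|\le N}g_\mu(t)h_1^{\kappa|\mu|}\xi^\mu+O(\zeta+n^{-1/2}).\tag{11}$$

Here $g_0=g(\bar F_x)-\bar F_z$ and $g_\mu=\partial^\mu g(\bar F_x)/\mu!$. All these functions have $\beta$-Hölder norm $O(1)$ in $t$.

Let $T_\mu$ be the Taylor polynomial of $g_\mu$ at $t_J$, and define $\vartheta$ by

$$\vartheta^\top\phi=\sum_\mu h_1^{\kappa(|\mu|-1)}T_\mu\,\xi^\mu.$$

Divide (11) by $h_1^\kappa$ and apply $Q$. The term $g_0$ contributes $O(h_2^{\beta-\kappa})$. In the variable $\tau$, each $(g_\mu-T_\mu)\xi^\mu$ has $\kappa$-Hölder norm $O(h_1^\beta)$, so by (10) it contributes $O(h_1^\beta)$. The remainder contributes $O((\zeta+n^{-1/2})/h_2^\kappa)$.

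Next, $\tilde\xi-\xi=O(\varepsilon_n/h_1^\kappa)$, and the coefficients of $\vartheta$ with $|\mu|\ge2$ are $O(h_1^\kappa)$. Hence

$$\vartheta^\top\big(\phi(\tau,\xi)-\Phi[\xi]\big)=O(\varepsilon_n^2/h_1^\kappa).$$

Since $\varepsilon_n^2\le n^{-1/2}$, we conclude that

$$\big\|Q\omega-\vartheta^\top Q\Phi[\xi]\big\|_\infty\lesssim B:=h_1^\beta+\frac{h_2^\beta+\zeta+n^{-1/2}}{h_2^\kappa}.\tag{12}$$

**Step 2: the error in one cell.** By (10), both $Z$ and $Q\Phi[\xi]$ are within $O(\varepsilon_n/h_2^\kappa)$ of $Q\phi(\tau,\xi)=O(1)$. This difference is negligible because $\alpha_2<1/(2\kappa+1)$. By Lemma 9, the matrix $H=\int Z(Q\Phi[\xi])^\top$ satisfies $\|H^{-1}\|\lesssim1$.

Let $\hat H=\int Z(Q\Phi[\hat\xi])^\top$ and $\nu=(nh_1)^{-1/2}h_2^{-\kappa}$. Because $\int Z\,Qf=\lambda^{-\kappa}\int Zf$, the entries of $\hat H-H$ and of $\int ZQ(\hat\omega-\omega)$ are averages of $Y-M$ over $J$ with fixed weights $O(h_2^{-\kappa})$. Lemma 6 and (12) give

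$$\hat H-H=O(\nu),\qquad\int ZQ\hat\omega-\hat H\vartheta=\mathcal E_1+O(B),$$

where $\mathcal E_1$ is centered with sub-Gaussian norm $O(\nu)$. Therefore

$$\hat\vartheta-\vartheta=H^{-1}\mathcal E_1+O(B+\nu^2).$$

Let $\bar A$ be the leading $R\times R$ part of $\bar F(t_J)$, and put $\sigma=\nu/h_1^\kappa$. By (4),

$$\hat W=\bar A^{-1}+\mathcal E_2+O(B/h_1^\kappa+\sigma^2),$$

where $\mathcal E_2$ is centered with sub-Gaussian norm $O(\sigma)$. By (7), both $\sigma$ and $B/h_1^\kappa$ are polynomially small. Expanding the matrix inverse and using $\bar A_{11}=\bar M_j(t_J)-b_j(t_J)$ gives

$$\hat b_J=b_j(t_J)+\mathcal E_J+O(B/h_1^\kappa+\sigma^2),\qquad\mathcal E_J=(\bar A\mathcal E_2\bar A)_{11}.\tag{13}$$

Each $\mathcal E_J$ is a fixed linear function of the centered bin averages in $J$. Different coordinates use different folds, so the $\mathcal E_J$ are conditionally independent.

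**Step 3: averaging over a window.** A window contains $h_0/h_1$ equally spaced points $t_J$. The least squares fit reproduces $\mathcal P_q$, and its coefficients in the rescaled window variable are weighted sums with weights $O(h_1/h_0)$. Thus (13) gives

$$\|\hat b_j-b_j\|_\infty\lesssim h_0^\beta+\sigma\sqrt{h_1/h_0}+B/h_1^\kappa+\sigma^2,$$

which implies (8). ∎

### A2 Proof of Theorem 2

For active $j$, the function $(M_j-\bar M_j)/h_1^\kappa$ is a coordinate of a regular curve. By Lemmas 6 and 8, the selection statistic is $\gtrsim h_1^\kappa$. For inactive $j$ we have $M_j=b_j$, and the statistic is $O(h_1^{\min\{\beta,\ell+1\}}+\varepsilon_n)$. Since $\varepsilon_n\lesssim h_2^\kappa\asymp h_1^{\kappa/\theta}$, the threshold separates the two cases. So $\hat S=S$.

Put $a=h_2^{\beta\theta^2}$. The identities $\beta-\kappa=\beta\theta$ and $\kappa(1+\theta)=\beta(1-\theta^2)$ give

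$$h_0^\beta\asymp h_1^{\beta-\kappa}\asymp\frac{h_2^\beta}{(h_1h_2)^\kappa}\asymp a.\tag{14}$$

With $\zeta=0$, the two remaining terms of (8) are $O(a)$ provided

$$\alpha(2\beta+\theta^2)\le1,\qquad\alpha(2\beta+\theta-\beta\theta^2)\le1.$$

These inequalities also imply (7). We further need $\alpha(2\kappa+1)<1$.

All three inequalities hold for $\alpha=1/(2\beta+1)$. Now suppose $\beta(\beta-\kappa)\ge\kappa$, which is equivalent to $\beta\theta\ge1-\theta$. Then $\theta-\beta\theta^2\le\theta^2$, and

$$2(\beta-\kappa)+\theta^2\ge1+(1-\theta)^2>1.$$

So all three hold for $\alpha=1/(2\beta+\theta^2)$.

Apply Theorem 1 to each true block, with a fixed power of $\Lambda$ in place of $\Lambda$, and take a union bound. Finally use $\hat f_j-f_j=(\tilde M_j-M_j)-(\hat b_j-b_j)$. ∎

### A3 Proof of Theorem 3

We use two standard facts (Hörmander, 1976, Appendix A). First,

$$\|fg\|_\beta\le C\big(\|f\|_\beta\|g\|_\infty+\|f\|_\infty\|g\|_\beta\big).\tag{15}$$

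Second, a function with $\|u\|_\kappa\le\Lambda$ has mollifications $u^h$ satisfying

$$\|u-u^h\|_\infty\lesssim h^\kappa,\qquad\|u^h\|_\kappa\lesssim1,\qquad\|u^h\|_\beta\lesssim h^{\kappa-\beta}.$$

Let $\varphi_0$ be a smooth, compactly supported bump with $\varphi_0(0)=1$. Let $\iota=\Lambda^{-C_1}$, where $C_1$ is chosen large at the end. The implied exponents in the upper bounds below do not depend on $C_1$.

**The term $n^{-\gamma}$.** Take $h_2=n^{-1/(2\beta+\theta^2)}$, $h_1=h_2^\theta$, $h_0=h_2^{\theta^2}$ and $a=n^{-\gamma}$. Then (14) holds and $nh_0h_2^{2\beta}=1$. Put

$$\chi(t)=1+\iota a\,\varphi_0\big((t-t_0)/h_0\big).$$

For each fixed integer $k$ we have $\|\chi^k-1\|_\infty\lesssim\iota a$ and $\|\chi^k-1\|_\beta\lesssim\iota$.

Split each factor as $u=\bar u+e$ with $\bar u=u^{h_1}$, and replace it by

$$u'=\chi\bar u+\chi^{1-m}e.$$

The new curve $F'$ has the form (3). Since $\|u'-u\|_\kappa\lesssim\iota$ and $\|f_j'-f_j\|_\kappa\lesssim\iota$, it satisfies Conditions 3 and 4 with $2\Lambda$. Expanding the products gives

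$$f_j'-f_j=\sum_{r=1}^R\sum_{T\subset[m]}\big(\chi^{m(1-|T|)}-1\big)\prod_{k\notin T}\bar u_{krj_k}\prod_{k\in T}e_{krj_k}.\tag{16}$$

The terms with $|T|=1$ vanish.

Define $\Delta_j$ by the right side of (16), with $e$ replaced by $e^\flat=u^{h_2}-u^{h_1}$. We have

$$\|e\|_\infty+\|e^\flat\|_\infty\lesssim h_1^\kappa,\qquad\|e^\flat\|_\beta\lesssim h_2^{\kappa-\beta},\qquad\|e-e^\flat\|_\infty\lesssim h_2^\kappa.$$

Every surviving term that contains one detail factor contains at least two. Hence (14) and (15) give

$$\|\Delta_j\|_\beta\lesssim\iota+\iota ah_1^{\kappa-\beta}+\iota ah_1^\kappa h_2^{\kappa-\beta}\lesssim\iota.$$

For the same reason, $\rho_j=f_j'-f_j-\Delta_j$ satisfies $|\rho_j|\lesssim\iota a(h_1h_2)^\kappa=\iota h_2^\beta$. It is supported on an interval of length $O(h_0)$.

In the second model, keep the law of $\mathcal X$, use the components $f_j'$, and set $\epsilon=-\sum_j\Delta_j(X_j)+N(0,1)$. The regression function changes by $\sum_j\rho_j(X_j)$. The bias $b_j$ changes by $-\Delta_j$ plus a constant $O(\iota)$, so Conditions 1 and 2 hold with $2\Lambda$. Since $|S|\le\Lambda^m$, the Kullback–Leibler divergence between the two samples is

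$$\frac n2\,\mathbb E\Big(\sum_j\rho_j(X_j)\Big)^2\lesssim\iota^2nh_0h_2^{2\beta}=\iota^2.$$

For $C_1$ large, it is at most $1/2$.

By Condition 3, some entry has $|f_j(t_0)|\gtrsim1$. For this entry, (16) gives

$$f_j'(t_0)-f_j(t_0)=\big((1+\iota a)^m-1\big)f_j(t_0)+O(\iota ah_1^\kappa),$$

which has absolute value $\gtrsim\iota a$. By Pinsker's inequality, the total variation distance is at most $1/2$. So every estimator errs by at least half this separation, with probability at least $1/4$, under one of the models.

**The term $n^{-\kappa/(2\kappa+1)}$.** Take $h=n^{-1/(2\kappa+1)}$. Multiply the first-mode factors by $1+\iota h^\kappa\varphi_0((t-t_0)/h)$, and leave the noise unchanged. The conditions again hold with $2\Lambda$. The divergence is $O(\iota^2nh^{2\kappa+1})=O(\iota^2)$, and the separation is $\gtrsim\iota h^\kappa$.

Use whichever construction gives the larger separation. ∎

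### A4 Proof of Proposition 4

Constants in this proof may depend on the fixed model, but not on $n$. Let $u(t)\in\mathbb R^k$ collect the active factor coordinates. Level $l$ of the series has Hölder norm at most $C(l+1)^{-2}$, so $\|u\|_\kappa\le C$.

For each $t\in(0,1)$, the vector $u(t)$ has a density, so every block has $\det A(t)\ne0$ almost surely. By Fubini's theorem, the closed set where some determinant vanishes is almost surely null.

Choose a bounded function $\psi$ on $[0,1]$, orthogonal to $\mathcal P_\ell$, with $\int\psi\varphi=1$. Fix a dyadic interval $I$ of level $l\ge2$, and put $l'=l+\lceil2\log_2l\rceil$. For its subintervals of level $l'$, of which there are at least $l^2$, define

$$V_i=\eta^{-1}(l'+1)^22^{l'\kappa}\int_0^1\psi(\tau)\,u\big(2^{-l'}(i+\tau)\big)\,d\tau.$$

Then $|V_i|\le Cl^2$. Given all other levels, the $V_i$ are independent and uniform on translates of $[-1,1]^k$.

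Such a vector lies within $\delta$ of a fixed hyperplane with probability at most $C\delta$. Exposing vectors one at a time, any group of $k$ has determinant bounded away from zero with probability at least $1/2$. On that event its smallest singular value is at least $l^{-2(k-1)}/C$. Hence, except with probability $2^{-\lfloor l^2/k\rfloor}$,

$$\mathsf d(e^\top u;I)\ge C^{-1}2^{-l\kappa}l^{-C}\qquad\text{for all unit }e.$$

The Borel–Cantelli lemma gives this for all sufficiently short dyadic intervals. Monotonicity in $I$ extends it to all intervals, with a random constant.

Finally, $F_x$ is a polynomial in $u$. Write the block as $UDV^\top$, where $U,V$ come from the first two modes and $D$ is diagonal. If $A$ is invertible, so are $D$ and the leading square parts $U_0,V_0$. With $D$ and $V_0$ fixed, one can solve smoothly for $U$ and the last row of $V$ in terms of $(A,v,w)$. So the derivative of $u\mapsto F_x$ is surjective, uniformly on compact intervals avoiding the null set. Lemma 7 now gives

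$$\mathsf d(e^\top F_x;I)\ge C^{-1}|I|^\kappa\log^{-C}(3/|I|)-C|I|^{\kappa+\delta_0}.$$

This proves Condition 3 for short intervals, and monotonicity covers the others. ∎

### A5 Proof of Proposition 5

Let $\mathcal D$ be the space of continuous curves $\delta$ supported on $S$ with $\sum_j\delta_j(X_j)\in\mathcal G$. If this sum is zero, conditioning on each $X_j$ gives $(\mathrm{Id}+T)\delta=0$ for a Hilbert–Schmidt operator $T$. Hence $k=\dim\mathcal D$ is finite.

Some finite set of points determines the elements of $\mathcal D$, and by continuity it can be chosen to avoid any given finite set. Take $k+1$ disjoint such sets, with union $\{t_1,\dots,t_L\}$. Every nonzero $\delta\in\mathcal D$ is then nonzero at $k+1$ or more of these points.

If $\delta(t_i)\ne0$, one of its matrix slices along the first two modes is nonzero. Since $|S_1|,|S_2|>R$, adding a suitable matrix of rank at most $R$ makes the rank of that slice exceed $R$. So the values $u(t_i)$ for which all slices of $F(t_i)+\delta(t_i)$ have rank at most $R$ form a proper algebraic set.

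Consider the semialgebraic set of tuples $(\delta,u(t_1),\dots,u(t_L))$ with $\delta\ne0$ that satisfy all these rank constraints. Each fiber over $\delta$ has codimension at least $k+1$, while $\delta$ has $k$ dimensions. The projection onto the factor values therefore has Lebesgue measure zero, and hence probability zero. ∎

## References

Angrist, J. and Krueger, A. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* 13.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. Éc. Norm. Supér.* 14.

Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* 17.

Datta, A. and Stein, M. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. Preprint.

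Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *J. Amer. Statist. Assoc.* 106.

Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* 38.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49.

Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69.

Hairer, M. and Mattingly, J. (2011). A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs. *Electron. J. Probab.* 16.

Hairer, M. and Pillai, N. (2013). Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.* 41.

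Hao, B., Wang, B., Wang, P., Zhang, J., Yang, J. and Sun, W. W. (2021). Sparse tensor additive regression. *J. Mach. Learn. Res.* 22.

Hörmander, L. (1976). The boundary problems of physical geodesy. *Arch. Ration. Mech. Anal.* 62.

Meier, L., van de Geer, S. and Bühlmann, P. (2009). High-dimensional additive modeling. *Ann. Statist.* 37.

Newey, W. and Powell, J. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Paciorek, C. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.* 25.

Scheidegger, C., Guo, Z. and Bühlmann, P. (2025). Spectral deconfounding for high-dimensional sparse additive models. *ACM/IMS J. Data Sci.*

Zhang, X., Martinelli, J. and John, S. T. (2025). Challenges in interpretability of additive models. arXiv:2504.10169.

Zhou, Y., Wong, R. K. W. and He, K. (2024). Broadcasted nonparametric tensor regression. *J. R. Stat. Soc. B* 86.
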